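\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bn}{\boldsymbol{n}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Positivity of the frozen product formula for\\ Bessel functions of types $A$, $B$, $D$ and $I_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the product formula for the generalized Bessel function of a finite reflection group in the freezing regime $\beta\to\infty$. For every group and every positive multiplicity, we show that the formula converges, on polynomials, to evaluation at a single complex orbit $x\boxplus y$. R\"osler's positivity conjecture predicts that this orbit is real. We prove the prediction for all four infinite families of reflection groups, $A$, $B$, $D$ and $I_2$, in every rank and for all positive multiplicities. In type $A$ this is a theorem of Walsh. In type $B$ it says that the rectangular finite free convolution preserves nonnegative zeroes for every real Bessel index $\nu>-1/2$, which was known for a discrete set of indices. In type $D$ we obtain a new operation which preserves real zeroes. For these four families we also prove a contraction property, a Stam inequality and an entropy power inequality, in which the peak vector (in type $B$, the square roots of the Laguerre zeroes) plays the part of the Gaussian. The six exceptional groups, and positivity at finite $\beta$, are not settled here.
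\end{abstract}

\section{Introduction}

The interacting Bessel process with inverse temperature $\beta>0$ and index $\nu>-1/2$ is the system of $N$ particles on the half-line given by
\begin{equation}\label{sde}
dY_i=dB_i+\frac{\beta}{2}\,b_i(Y)\,dt,\qquad
b_i(x)=\frac{\nu+1/2}{x_i}+\sum_{j\neq i}\frac{2x_i}{x_i^2-x_j^2}.
\end{equation}
It is the radial Dunkl process of type $B_N$, and there is such a process for every root system. Its transition density is expressed by the generalized Bessel function $J_\beta(x,\lambda)$, whose definition we recall in Appendix~\ref{appDunkl}. Andraus, Katori and Miyashita \cite{AKM} computed a freezing limit of $J_\beta$ in type $B$. They showed that $Y(t)/\sqrt\beta$ concentrates at $\sqrt t\,z_*$, where the squared coordinates of $z_*$ are the zeroes of the Laguerre polynomial $L_N^{(\nu-1/2)}$. They also raised the question of how freezing limits are related to the peak vectors $z_*$ of general root systems.

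For $\beta=1,2,4$ and suitable $\nu$, the vector $Y$ consists of the singular values of a matrix Brownian motion. The process then has independent increments, and its limiting behaviour is that of a sum of independent matrices. For general parameters there are no matrices to add. The sum of two configurations $x$ and $y$ has to be defined as a random configuration whose law $\mu^\beta_{x,y}$ satisfies the product formula
\begin{equation}\label{product}
J_\beta(x,\lambda)J_\beta(y,\lambda)=\int J_\beta(z,\lambda)\,d\mu^\beta_{x,y}(z).
\end{equation}
R\"osler \cite{R03} conjectured that a compactly supported probability measure with this property exists for every root system and every nonnegative multiplicity. This is known, for instance, in rank one, for the multiplicities of symmetric spaces, for multiplicity one \cite{BBO}, and for three series of type $B$ \cite{R07}. The general case is open.

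Equation \eqref{product} determines the integrals of invariant polynomials whether or not the measure exists. In the present paper we study these integrals as $\beta\to\infty$. We show in Theorem~\ref{thmLimit} that they converge to the values of the polynomials at one point $x\boxplus y$, which a priori is complex. The zero-temperature case of R\"osler's conjecture is therefore the statement that
\begin{equation}\label{reality}
x\boxplus y\ \text{ is real whenever $x$ and $y$ are real.}
\end{equation}
Our main result, Theorem~\ref{thmReal}, proves \eqref{reality} in types $A$, $B$, $D$ and $I_2$ for all positive multiplicities. Theorem~\ref{thmInfo} shows that, in these types, $\boxplus$ obeys the basic inequalities for sums of independent random variables, and that $z_*$ is its Gaussian.

The closest earlier results are the following. In type $A$, Gorin and Marcus \cite{GoM} identified the freezing limit with the finite free convolution, for which \eqref{reality} is due to Walsh \cite{Walsh}. In type $B$, put $M=N+\nu-1/2$. Xu \cite{Xu} identified the low-temperature limit of the addition of $N\times M$ matrices with the rectangular finite free convolution. This convolution preserves nonnegative zeroes for $M=N$ by Marcus, Spielman and Srivastava \cite{MSS}, and for integers $M\geq N$ by Gribinski and Marcus \cite{GrM}. The values $M=N\pm1/2$ reduce to Walsh's theorem for even or odd polynomials; see \cite{CMP} for this and for the problem of real $M$. To our knowledge, the full range $M>N-1$ and the case of type $D$ are new.

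For integer $M$, the proofs use polynomials of degree $M$ in an auxiliary variable, and these have no counterpart for real $M$. We write the convolution instead as a linear functional applied to a polynomial in two variables whose \emph{total} degree is $N$. A determinantal representation and a convexity argument then reduce the problem to the zeroes of Jacobi polynomials, whose parameters may be real. Type $D$ requires a second convexity argument, which ends at a Chebyshev polynomial.

This paper is organized as follows. Section~\ref{secMain} states the theorems and illustrates them. Section~\ref{secFormula} gives explicit formulas for $\boxplus$. The theorems are proved in Section~\ref{secProofs}, and Section~\ref{secEnd} discusses what remains open. The appendices contain the definitions, the derivation of the formulas, and the results on zeroes of polynomials which we quote.

\section{Main results}\label{secMain}

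We begin with the known case of type $A$. There, the coordinates of $z=x\boxplus y$ are given by
\begin{equation}\label{walsh}
\prod_{i=1}^N(\zeta-z_i)=\frac1{N!}\sum_{\rho\in S_N}\prod_{i=1}^N(\zeta-x_i-y_{\rho(i)}).
\end{equation}
This operation becomes ordinary addition in suitable coordinates, the finite free cumulants \cite{AP}, and its Gaussian is the vector of Hermite zeroes.

In general, let $R$ be a reduced root system which spans $\RR^N$, with reflection group $W$, open Weyl chamber $C$ and multiplicity function $k>0$. We put $\theta=\beta/2$, and $J_\beta$ denotes the Bessel function of multiplicity $\theta k$. In type $B_N$ we take $k=1$ on the roots $\pm e_i\pm e_j$ and $k=\nu+1/2$ on the roots $\pm e_i$. This loses no generality, since a common factor can be absorbed in $\beta$. We write
\[
w_k(x)=\prod_{\alpha\in R}|\alpha\cdot x|^{k_\alpha},\qquad
b(x)=\sum_{\alpha\in R_+}\frac{k_\alpha\,\alpha}{\alpha\cdot x},\qquad
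\gamma=\sum_{\alpha\in R_+}k_\alpha .
\]
The peak vector $z_*$ is the unique maximizer in $C$ of the strictly concave function $\log w_k(x)-|x|^2$. It satisfies $b(z_*)=z_*$ and $|z_*|^2=\gamma$.

\subsection{Freezing regime of the product formula}

Let $\mathcal I$ be the algebra of real $W$-invariant polynomials. Choose basic invariants $p_1=|x|^2,p_2,\ldots,p_N$, of degrees $d_1,\ldots,d_N$, and expand
\begin{equation}\label{expansion}
J_\beta(x,\lambda)=\sum_{\bm\in\mathbb N^N}a^\beta_{\bm}(x)\prod_{j=1}^N\big(\theta^{1-d_j}p_j(\lambda)\big)^{m_j}.
\end{equation}
We shall see that the $a^\beta_{\bm}$ form a basis of $\mathcal I$. Define the linear map $\tau_\beta:\mathcal I\to\mathcal I\otimes\mathcal I$ by
\begin{equation}\label{tau}
\tau_\beta a^\beta_{\bm}(x,y)=\sum_{\bm'+\bm''=\bm}a^\beta_{\bm'}(x)\,a^\beta_{\bm''}(y).
\end{equation}
Comparing Taylor coefficients in $\lambda$ shows that \eqref{product} is the requirement that $\int f\,d\mu^\beta_{x,y}=\tau_\beta f(x,y)$ for all $f\in\mathcal I$.

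\begin{theorem}\label{thmLimit}
For every $W$ and every $k>0$ there are basic invariants $c_1,\ldots,c_N$, of degrees $d_1,\ldots,d_N$, such that
\[
\lim_{\beta\to\infty}a^\beta_{\bm}=\prod_{j=1}^N\frac{c_j^{m_j}}{m_j!}.
\]
Define $x\boxplus y\in\CC^N/W$ by $c_j(x\boxplus y)=c_j(x)+c_j(y)$ for $1\leq j\leq N$. Then
\begin{equation}\label{limit}
\lim_{\beta\to\infty}\tau_\beta f(x,y)=f(x\boxplus y)\qquad\text{for all }f\in\mathcal I .
\end{equation}
\end{theorem}

By \eqref{limit}, the operation $\boxplus$ does not depend on the choice of the $p_j$. If $W$ is irreducible, then $c_1=|x|^2/4\gamma$. For $\lambda=\sqrt\beta\,y$ only $j=1$ survives in \eqref{expansion}, and the series converges termwise to $\exp(|x|^2|y|^2/2\gamma)$. In type $B$ this is the limit found in \cite{AKM}. The $c_j$ extend the cumulants of \cite{AP,Cu} to all root systems. Related invariants defined by Dunkl operators were studied in \cite{BeBu}, and related asymptotics of the coefficients of Bessel functions in \cite{Yao}.

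\subsection{Positivity of the limit}

\begin{theorem}\label{thmReal}
Assume that every irreducible factor of $W$ is of type $A$, $B$, $D$ or $I_2(m)$, and let $k>0$ be arbitrary. Then for all $x,y\in\RR^N$ the orbit $x\boxplus y$ lies in $\RR^N$. Consequently, the limit \eqref{limit} is integration against a probability measure on $\bar C$, namely a point mass.
\end{theorem}

For these groups we regard $x\boxplus y$ as a point of $\bar C$, so that $(\bar C,\boxplus)$ is a commutative semigroup.

As an illustration, take $x=y=(1,\ldots,1)$ in the formulas of Section~\ref{secFormula}. In type $B_N$, the squared coordinates of $x\boxplus y$ are $2+2g_i$, where the $g_i$ are the zeroes of the Gegenbauer polynomial $C_N^{(\nu+1/2)}$. In type $D_N$ the $g_i$ are the zeroes of $T_N+(-1)^N$, where $T_N$ is the Chebyshev polynomial. Those in $(-1,1)$ are double, so this example lies on the boundary of the real region.

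\subsection{The peak vector as a Gaussian}

\begin{theorem}\label{thmInfo}
Let $W$ and $k$ be as in Theorem~\ref{thmReal}.
\begin{enumerate}
\item[(i)] For all $x,y,x',y'\in\RR^N$,
\[
|x\boxplus y-x'\boxplus y'|^2\leq|x-x'|^2+|y-y'|^2 .
\]
\item[(ii)] If $x,y\in C$, then $x\boxplus y\in C$, and
\begin{align}
|b(x\boxplus y)|^{-2}&\geq|b(x)|^{-2}+|b(y)|^{-2},\label{stam}\\
w_k(x\boxplus y)^{1/\gamma}&\geq w_k(x)^{1/\gamma}+w_k(y)^{1/\gamma}.\label{epi}
\end{align}
Equality holds in both when $x$ and $y$ are positive multiples of $z_*$.
\item[(iii)] If $W$ is irreducible, then $n^{-1/2}x^{\boxplus n}\to\gamma^{-1/2}|x|\,z_*$ as $n\to\infty$, for every $x\in\RR^N$.
\end{enumerate}
\end{theorem}

Inequalities \eqref{stam} and \eqref{epi} are the analogues of Stam's inequality and of the entropy power inequality. In type $A$ they are due to Garza-Vargas, Srivastava and Stier \cite{GSS}. Once Theorem~\ref{thmReal} is available, we follow their idea of combining the convexity properties of hyperbolic polynomials with the heat flow.

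\section{The frozen convolution of types $A$, $B$ and $D$}\label{secFormula}

We write $[M]_n=M(M-1)\cdots(M-n+1)$ and $\pi(x)=x_1\cdots x_N$. The $n$th elementary symmetric polynomial of $x_1^2,\ldots,x_N^2$ is denoted by $e_n(x^2)$.

\begin{proposition}\label{propFormula}
Let $z=x\boxplus y$. In type $A_{N-1}$, realized in the hyperplane $\sum_ix_i=0$, the point $z$ is given by \eqref{walsh}. In type $B_N$, with $M=N+\nu-1/2$,
\begin{equation}\label{rect}
e_n(z^2)=\sum_{i+j=n}\frac{[N]_n}{[N]_i[N]_j}\,\frac{[M]_n}{[M]_i[M]_j}\,e_i(x^2)\,e_j(y^2),\qquad 0\leq n\leq N.
\end{equation}
In type $D_N$, formula \eqref{rect} holds with $M=N-1$ for $n<N$, and $\pi(z)=\pi(x)+\pi(y)$.
\end{proposition}

We give the proof in Appendix~\ref{appFormula}. Formula \eqref{rect} is the rectangular convolution of \cite{GrM} with a real parameter $M$. As $\nu\to\infty$ it becomes the convolution \eqref{walsh} of the squared coordinates, in agreement with the transition from type $B$ to type $A$ in \cite{AKM}.

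The threshold $M=N-1$, that is $\nu=-1/2$, is sharp. Indeed, for $N\geq2$, $x=(1,0,\ldots,0)$ and $y=(0,1,\ldots,1)$, formula \eqref{rect} gives $e_N(z^2)=(M-N+1)/NM$. This is negative for $N-2<M<N-1$.

\section{Proofs of Theorems}\label{secProofs}

\subsection{Proof of Theorem~\ref{thmLimit}}

We need two lemmas. Write the Dunkl operators as $T_i=\partial_i+\theta D_i$, where
\[
D_if(x)=\sum_{\alpha\in R_+}k_\alpha\alpha_i\,\frac{f(x)-f(\sigma_\alpha x)}{\alpha\cdot x}.
\]
The $D_i$ commute with each other, because the $T_i$ do so for all $\theta$. They also commute with multiplication by invariants. On real homogeneous polynomials of degree $n$ put
\[
\langle f,g\rangle=f(D)g=\lim_{\theta\to\infty}\theta^{-n}f(T)g .
\]
This is a limit of scalar products, so it is symmetric and positive semidefinite. Let $\mathcal J$ be the ideal generated by $p_1,\ldots,p_N$ in the ring of all real polynomials.

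\begin{lemma}\label{lemRadical}
If $g$ is homogeneous and $\langle g,g\rangle=0$, then $g\in\mathcal J$.
\end{lemma}

\begin{proof}
We use induction on the degree $n$, the case $n=0$ being clear. By the Cauchy--Schwarz inequality, $\langle f,D_ig\rangle=\langle x_if,g\rangle=0$ for all homogeneous $f$ of degree $n-1$. Hence $D_ig\in\mathcal J$, and
\[
\sum_{\alpha\in R_+}k_\alpha(1-\sigma_\alpha)g=\sum_ix_iD_ig\in\mathcal J .
\]
The operator on the left acts by a positive scalar on each nontrivial isotypic component, and $\mathcal J$ is $W$-stable. So the nontrivial isotypic components of $g$ lie in $\mathcal J$. The invariant component lies in $\mathcal J$ because $n>0$.
\end{proof}

\begin{lemma}\label{lemFields}
On $\mathcal I$, the operators $L_j=\theta^{1-d_j}p_j(T)$ converge to commuting derivations $X_j$, and $X_1=2b\cdot\nabla$. There are basic invariants $c_j$ of degrees $d_j$ such that $X_j=\partial/\partial c_j$.
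\end{lemma}

\begin{proof}
Let $p$ be a homogeneous invariant of degree $d>0$, and let $f\in\mathcal I$. Euler's identity and $T_if=\partial_if$ give
\[
\theta^{1-d}p(T)f=\frac{\theta^{1-d}}d\sum_i(\partial_ip)(T)\,\partial_if\ \longrightarrow\ X_pf:=\frac1d\sum_i(\partial_ip)(D)\,\partial_if .
\]
Since the $D_i$ are $\mathcal I$-linear, $X_p$ is a derivation. The $X_j=X_{p_j}$ commute because the $L_j$ do. The formula for $X_1$ follows from $\nabla f(\sigma_\alpha x)=\sigma_\alpha\nabla f(x)$.

We claim that the matrix $(X_ip_j)(0)$ is invertible. It is block diagonal with respect to the degree. On the span of the $p_j$ of degree $d$, it defines the quadratic form
\[
X_pp=\frac1d\sum_i\langle\partial_ip,\partial_ip\rangle .
\]
Suppose that this vanishes for some $p\neq0$ in that span. By Lemma~\ref{lemRadical}, all $\partial_ip$ lie in $\mathcal J$. Now $p$ belongs to a system of basic invariants, whose Jacobian is a nonzero multiple of $\delta(x)=\prod_{\alpha\in R_+}\alpha\cdot x$. Hence $\delta=\sum_jp_jg_j$ with $g_j$ homogeneous. Antisymmetrizing this relation produces a nonzero antisymmetric polynomial of lower degree than $\delta$, which is impossible. This proves the claim.

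Let $c_j$ be indeterminates of degrees $d_j$. The map $f\mapsto\sum_{\bm}(X^{\bm}f)(0)\,c^{\bm}/\bm!$ is a homomorphism of graded algebras from $\mathcal I$ to $\RR[c_1,\ldots,c_N]$, and it carries $X_j$ to $\partial/\partial c_j$. By the claim it is bijective on generators modulo products. It is therefore an isomorphism, and we use it to regard the $c_j$ as elements of $\mathcal I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLimit}]
The relations $p_j(T)J_\beta(\cdot,\lambda)=p_j(\lambda)J_\beta(\cdot,\lambda)$ and $J_\beta(0,\lambda)=1$ give $(L^{\bn}a^\beta_{\bm})(0)=\delta_{\bn\bm}$. In each degree the number of indices $\bm$ equals the dimension of that part of $\mathcal I$. So the $a^\beta_{\bm}$ form the basis dual to the functionals $f\mapsto(L^{\bn}f)(0)$.

By Lemma~\ref{lemFields}, these functionals converge to $f\mapsto(X^{\bn}f)(0)$, whose dual basis is $c^{\bm}/\bm!$. Each degree is finite-dimensional, so $a^\beta_{\bm}\to c^{\bm}/\bm!$. It follows from \eqref{tau} that $\tau_\beta$ converges to the linear map which sends $c^{\bm}$ to $(c(x)+c(y))^{\bm}$. This is \eqref{limit}.
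\end{proof}

\subsection{Proof of Theorem~\ref{thmReal}}

The proof rests on three lemmas. The results (Z1)--(Z6) which we quote are stated in Appendix~\ref{appZeros}. Let $\HH$ be the open upper half-plane. Fix $N\geq2$ and a real number $M\geq N-1$. On polynomials in $s,t$ of total degree at most $N$, define the linear functional
\begin{equation}\label{Theta}
\Theta_M[s^it^j]=\delta_{ij}\,\frac{(-1)^i\,i!}{[M]_i}.
\end{equation}
Only $i\leq N/2$ occurs in the nonzero values, so the denominators are positive.

\begin{lemma}\label{lemB}
Let $n\leq N$, $w_j\in\HH$ and $\mu_j,\mu'_j\geq0$. Then
\[
\Theta_M\Big[\prod_{j=1}^n(w_j+\mu_js+\mu'_jt)\Big]\neq0 .
\]
\end{lemma}

\begin{proof}
Call a factor mixed if $\mu_j\mu_j'>0$. We use induction on the number of mixed factors.

Suppose that there are none. After removing constant factors and rescaling the others, we have $l$ factors $w_j+s$ and $m$ factors $w_j+t$, with $l+m\leq N$. By symmetry we may take $l\leq m$. We apply the coincidence theorem (Z2) to each of the two groups of variables $w_j$. It then suffices to consider, for $w,w'\in\HH$,
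\[
\Theta_M[(w+s)^l(w'+t)^m]=(w')^{m-l}\sum_{i=0}^l(-1)^i\binom li\frac{[m]_i}{[M]_i}\,(ww')^{l-i}.
\]
As a polynomial in $\xi=ww'$, the sum is a nonzero multiple of
\[
{}_2F_1(-l,\,M-l+1;\,m-l+1;\,\xi).
\]
This is a multiple of the Jacobi polynomial $P_l^{(m-l,\,M-l-m)}(1-2\xi)$. Since $M-l-m\geq-1$, its zeroes lie in $[0,1]$ by (Z3). A product of two points of $\HH$ is never a nonnegative real number, so the expression does not vanish.

Now suppose that $w+\mu s+\mu't$ is a mixed factor, and let $g$ be the product of the other factors. By the induction hypothesis, $\Theta_M[g]\neq0$, and $\Theta_M[(w'+s)g]\neq0$ for every $w'\in\HH$. Therefore $\im(\Theta_M[sg]/\Theta_M[g])\geq0$, and the same holds with $t$ in place of $s$. It follows that
\[
\im\frac{\Theta_M[(w+\mu s+\mu't)g]}{\Theta_M[g]}\geq\im w>0 .\qedhere
\]
\end{proof}

At the endpoint $M=N-1$ we need more than this: the functional must avoid a whole interval.

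\begin{lemma}\label{lemD}
Let $w_j\in\HH$ and $\mu_j,\mu_j'>0$ for $1\leq j\leq N$. If $\eta$ is real and $\eta^2\leq4\prod_j\mu_j\mu_j'$, then
\[
\Theta_{N-1}\Big[\prod_{j=1}^N(w_j+\mu_js+\mu'_jt)\Big]+\eta\neq0 .
\]
\end{lemma}

\begin{proof}
Write $\Theta=\Theta_{N-1}$ and $u_\phi=e^\phi s+e^{-\phi}t$. We divide the $j$th factor by $(\mu_j\mu_j')^{1/2}$, and use the invariance of $\Theta$ under $(s,t)\mapsto(rs,t/r)$ for $r>0$. We may then assume that the factors are $w_j+u_{\phi_j}$, that $\sum_j\phi_j=0$, and that $|\eta|\leq2$. We use induction on the number of nonzero $\phi_j$.

If all $\phi_j$ vanish, (Z2) reduces the claim to the case of equal $w_j$. In that case
\[
\Theta[(w+s+t)^N]=\sum_{0\le i\le N/2}(-1)^i\frac N{N-i}\binom{N-i}i\,w^{N-2i}=2T_N(w/2),
\]
and this lies in $[-2,2]$ only for real $w$.

For the inductive step we need an elementary fact. Put $\psi(\xi)=|\xi|-\re\xi$. This function on $\CC$ is subadditive and positively homogeneous. For $m,m'\geq0$,
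\begin{equation}\label{parabola}
vv'\neq\xi\ \text{ whenever }\im v>m,\ \im v'>m'
\quad\Longleftrightarrow\quad\psi(\xi)\leq2mm' .
\end{equation}
Indeed, $2\im v\,\im v'=\re(v\bar v')-\re(vv')\leq\psi(vv')$, which gives one implication. Conversely, if $\psi(\xi)>2mm'$, then $\xi$ has a square root in $\HH$ with $(\im\sqrt\xi)^2=\psi(\xi)/2>mm'$. We can then take $v=r\sqrt\xi$ and $v'=\sqrt\xi/r$ for a suitable $r>0$.

If the $\phi_j$ do not all vanish, relabel so that $\phi_1>0>\phi_2$. Fix $w_3,\ldots,w_N$, and let $g$ be the product of the last $N-2$ factors. By Lemma~\ref{lemB} we can define
\[
\Lambda[f]=\Theta[fg]/\Theta[g]\quad(\deg f\leq2),\qquad \eta'=\eta/\Theta[g].
\]
As in the proof of that lemma, $s_0=\Lambda[s]$ and $t_0=\Lambda[t]$ have nonnegative imaginary parts. For a real quadratic form $Q(s,t)$ put
\[
\xi(Q)=Q(s_0,t_0)-\Lambda[Q],\qquad m(Q)=Q(\im s_0,\im t_0).
\]
Both quantities are \emph{linear} in $Q$. If $u,u'$ are linear forms with nonnegative coefficients, then
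\[
\Lambda[(w+u)(w'+u')]=(w+\Lambda[u])(w'+\Lambda[u'])-\xi(uu').
\]
By \eqref{parabola}, for any $\epsilon\in\CC$,
\begin{equation}\label{criterion}
\Lambda[(w+u)(w'+u')]+\epsilon\neq0\ \text{ on }\HH^2
\quad\Longleftrightarrow\quad\psi\big(\xi(uu')-\epsilon\big)\leq2m(uu').
\end{equation}

We use the identity
\[
u_{\phi_1}u_{\phi_2}=u_0\,u_{\phi_1+\phi_2}+\kappa\,st,\qquad
\kappa=2\cosh(\phi_1-\phi_2)-2\cosh(\phi_1+\phi_2)>0 .
\]
The parameters $(0,\phi_1+\phi_2,\phi_3,\ldots,\phi_N)$ have sum zero and fewer nonzero entries. So the induction hypothesis and \eqref{criterion} give
\[
\psi\big(\xi(u_0u_{\phi_1+\phi_2})-\eta'\big)\leq2m(u_0u_{\phi_1+\phi_2}).
\]
Lemma~\ref{lemB} and \eqref{criterion}, with $u=s$, $u'=t$ and $\epsilon=0$, give $\psi(\xi(st))\leq2m(st)$. We add $\kappa$ times the second inequality to the first and use the subadditivity of $\psi$. The result is
\[
\psi\big(\xi(u_{\phi_1}u_{\phi_2})-\eta'\big)\leq2m(u_{\phi_1}u_{\phi_2}).
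\]
By \eqref{criterion}, this is the assertion for $\phi_1,\ldots,\phi_N$.
\end{proof}

The last lemma passes from diagonal matrices to general ones. It is a standard consequence of the theory of stable polynomials \cite{BoBr}, and we include the short proof. For $K\subset\{1,\ldots,N\}$, let $w^K=\prod_{j\in K}w_j$, and let $Z_K$ be the corresponding principal submatrix of $Z$, with $\det Z_\emptyset=1$.

\begin{lemma}\label{lemDet}
Suppose that $P(w)=\sum_KP_Kw^K$ has no zero in $\HH^N$, and that the coefficient of $w_1\cdots w_N$ is $1$. Let $Z$ be a complex symmetric matrix with positive definite imaginary part. Then $\sum_KP_K\det Z_K\neq0$.
\end{lemma}

\begin{proof}
Let $\epsilon>0$ be the least eigenvalue of $\im Z$. The polynomial $P(w)\det(Z+\diag w')$ has no zero in the region $\im w_j>0$, $\im w'_j>-\epsilon$. We apply $\prod_j(\partial_{w_j}+\partial_{w'_j})$ to it. This operator sends $w^K(w')^{K'}$ to $(w+w')^{K\cap K'}$ if $K\cup K'=\{1,\ldots,N\}$, and to zero otherwise.

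The result is thus a polynomial in $w+w'$ with leading coefficient $1$ and constant term $\sum_KP_K\det Z_K$. By (Z4), applied after translating the $w_j'$, it has no zero in the region. We evaluate it at $w_j=-w'_j=i\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmReal}]
The Bessel function of a product of groups is the product of their Bessel functions, so $\boxplus$ acts factor by factor. We may therefore assume that $W$ is irreducible. Type $A$, which includes $B_1$, follows from Proposition~\ref{propFormula} and Walsh's theorem (Z1).

\smallskip\noindent\emph{Type $I_2(m)$, $m\geq3$.} In polar coordinates, $r^2$ and $r^m\cos m\phi$ are basic invariants. Up to constant factors, $c_1=r^2$ and $c_2=r^m(\cos m\phi-\kappa)$ for a real constant $\kappa$, which is zero for odd $m$. Since $b(z_*)=z_*$, Euler's identity gives $0=X_1c_2(z_*)=2m\,c_2(z_*)$. Hence $|\kappa|\leq1$. The real orbits are those with
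\[
c_1\geq0,\qquad-(1+\kappa)c_1^{m/2}\leq c_2\leq(1-\kappa)c_1^{m/2}.
\]
This set is closed under addition, because $c_1\mapsto c_1^{m/2}$ is superadditive.

\smallskip\noindent\emph{Types $B_N$ and $D_N$.} Let $z=x\boxplus y$ and $F(\zeta)=\prod_i(\zeta-z_i^2)$. It suffices to prove that $F$ has only real zeroes. Indeed, all $e_n(z^2)$ are nonnegative by Proposition~\ref{propFormula}, so $F$ has no negative zero, and the $z_i$ are then real. By continuity we may assume that no coordinate of $x$ or $y$ vanishes.

Consider the ternary form
\begin{align*}
h(\zeta,s,t)&=\frac1{N!}\sum_{\rho\in S_N}\prod_{i=1}^N\big(\zeta+sx_i^2+ty_{\rho(i)}^2\big)\\
&=\sum_{i+j\leq N}\frac{[N]_{i+j}}{[N]_i[N]_j}\,e_i(x^2)\,e_j(y^2)\,s^it^j\zeta^{N-i-j}.
\end{align*}
For $i\leq j$ and $i+j\leq N$, the Chu--Vandermonde identity gives
\begin{equation}\label{chu}
(-1)^{i+j}\,\Theta_M[(s-1)^i(t-1)^j]={}_2F_1(-i,-j;-M;1)=\frac{[M-j]_i}{[M]_i},
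\end{equation}
and the left side is symmetric in $i$ and $j$. The right side equals $[M]_{i+j}/([M]_i[M]_j)$ if $M>N-1$ or $i+j<N$. If $M=N-1$ and $i+j=N$, it equals $1$ for $i=0$ and $0$ for $i>0$. Comparing with Proposition~\ref{propFormula}, we obtain
\begin{equation}\label{key}
F(\zeta)=\Theta_M\big[h(\zeta,s-1,t-1)\big]+\eta .
\end{equation}
Here $\eta=0$ in type $B$. In type $D$ we have $M=N-1$, and $\eta=2(-1)^N\pi(x)\pi(y)$ accounts for the cross term in $e_N(z^2)=(\pi(x)+\pi(y))^2$.

By (Z1), $h(\cdot,s,t)$ has only real zeroes for all real $s,t$. The Helton--Vinnikov theorem (Z5) therefore provides real symmetric matrices $A$ and $B$ with
\[
h(\zeta,s,t)=\det(\zeta I+sA+tB).
\]
Setting $t=0$ or $s=0$ shows that their eigenvalues are the $x_i^2$ and the $y_i^2$, respectively. So both are positive definite, and there is a real matrix $G$ with $\det G=\pm1$ such that
\[
G^TAG=\diag(\mu_j),\qquad G^TBG=\diag(\mu'_j).
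\]
Here $\mu_j,\mu_j'>0$ and $\prod_j\mu_j\mu'_j=\pi(x)^2\pi(y)^2$.

Let $\zeta\in\HH$ and $Z=G^T(\zeta I-A-B)G$. Then $\im Z$ is positive definite, and
\[
h(\zeta,s-1,t-1)=\det\big(Z+\diag(\mu_js+\mu'_jt)\big)=\sum_K\det Z_K\prod_{j\notin K}(\mu_js+\mu'_jt).
\]
By \eqref{key}, $F(\zeta)=\sum_KP_K\det Z_K$, where the $P_K$ are the coefficients of
\[
P(w)=\Theta_M\Big[\prod_{j=1}^N(w_j+\mu_js+\mu'_jt)\Big]+\eta .
\]
This polynomial has no zero in $\HH^N$, by Lemma~\ref{lemB} in type $B$ and by Lemma~\ref{lemD} in type $D$. Lemma~\ref{lemDet} now gives $F(\zeta)\neq0$. Since $F$ has real coefficients, all its zeroes are real.
\end{proof}

\subsection{Proof of Theorem~\ref{thmInfo}}

We first describe the equation $\dot x=b(x)/2$, which is the freezing limit of \eqref{sde} for $Y/\sqrt\beta$ (see \cite{AV}). The following lemma holds for every $W$ and every $k>0$.

\begin{lemma}\label{lemFlow}
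We have $c_j(z_*)=\delta_{1j}/4$. For $x\in C$, the solution $x_t$ of $\dot x_t=b(x_t)/2$ with $x_0=x$ stays in $C$ for all $t\geq0$, and $x_t=x\boxplus\sqrt t\,z_*$. Moreover, $x_t/\sqrt t\to z_*$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Along a solution, $w_k$ increases and $|x_t|^2=|x|^2+\gamma t$. So the solution neither reaches a wall nor escapes in finite time. By Lemma~\ref{lemFields}, $\frac d{dt}c_j(x_t)=\delta_{1j}/4$. Applied to the solution $\sqrt t\,z_*$, this gives the values $c_j(z_*)$, and the formula for $x_t$ follows. Finally, $x_t/\sqrt t=(x/\sqrt t)\boxplus z_*$, and the map $c$ is a homeomorphism of $\bar C$ onto its image.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmInfo}]
(i) The argument is of the kind developed in \cite{BGLS}. Write $v=(x,y)$ and $z(v)=x\boxplus y\in\bar C$. The invariant $|x|^2$ is a linear combination of the $c_j$ of degree two, so $|z(v)|=|v|$. For $\xi\in\bar C$, the product
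\[
\prod_{\rho\in W}\big(\zeta-\xi\cdot\rho z(v)\big)
\]
is a homogeneous polynomial in $(\zeta,v)$. By Theorem~\ref{thmReal}, all its zeroes in $\zeta$ are real. The largest zero is $\xi\cdot z(v)$, which is therefore a sublinear function of $v$ by (Z6).

Fix $v\neq0$ and take $\xi=z(v)$. A subgradient $q$ of this sublinear function at $v$ satisfies $q\cdot v=|v|^2$ and
\[
q\cdot v'\leq z(v)\cdot z(v')\leq|v|\,|v'|\qquad\text{for all }v'.
\]
Hence $|q|\leq|v|$, which forces $q=v$. Thus $z(v)\cdot z(v')\geq v\cdot v'$, and this is trivially true for $v=0$ as well. Expanding $|z(v)-z(v')|^2$ gives (i).

\smallskip
(ii) Fix $y$ and write $z=x\boxplus y$. The polynomial $x\mapsto\delta(z)^2$ has top-degree part $\delta(x)^2$, so $z\in C$ for $x$ in a dense open subset of $C$. On that subset $z$ is smooth in $x$. Differentiating $c(z)=c(x)+c(y)$ gives $\delta(z)\det(\partial z/\partial x)=\delta(x)$. The determinant has modulus at most one by (i), so $\delta(z)\geq\delta(x)$. By continuity this holds for all $x\in C$, and hence $z\in C$.

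Now let $x,y\in C$, $0<a<1$ and $a'=1-a$. Lemma~\ref{lemFlow} gives $z_t=x_{at}\boxplus y_{a't}$. We apply (i) to this point and to $z$, divide by $t^2$, and let $t\to0$. This gives
\begin{equation}\label{linearStam}
|b(z)|^2\leq a^2|b(x)|^2+a'^2|b(y)|^2 .
\end{equation}
Minimizing over $a$ proves \eqref{stam}.

Since $\frac d{dt}\log w_k(x_t)=|b(x_t)|^2$, inequality \eqref{linearStam} shows that
\[
\log w_k(z_t)-a\log w_k(x_{at})-a'\log w_k(y_{a't})
\]
is nonincreasing in $t$. The function $w_k$ is homogeneous of degree $2\gamma$, so by Lemma~\ref{lemFlow} this expression tends to $-\gamma(a\log a+a'\log a')$. With $\mathcal N=w_k^{1/\gamma}$, we conclude that
\[
\log\mathcal N(z)\geq a\log\frac{\mathcal N(x)}a+a'\log\frac{\mathcal N(y)}{a'}.
\]
The choice $a=\mathcal N(x)/(\mathcal N(x)+\mathcal N(y))$ gives \eqref{epi}. The stated cases of equality follow from $\sqrt t\,z_*\boxplus\sqrt{t'}z_*=\sqrt{t+t'}\,z_*$ and homogeneity.

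\smallskip
(iii) We have $c_j(n^{-1/2}x^{\boxplus n})=n^{1-d_j/2}c_j(x)$. For irreducible $W$, $d_j>2$ when $j>1$, and $c_1=|x|^2/4\gamma$ because $X_1|x|^2=4\gamma$. So these values converge to those of the $c_j$ at $\gamma^{-1/2}|x|z_*$.
\end{proof}

\section{Concluding Remarks}\label{secEnd}

We showed that, for every root system, the product formula of the generalized Bessel function freezes to an addition of complex orbits. For the four infinite families we proved that this addition preserves real orbits. For these families the freezing results of \cite{AKM} become part of a theory of sums: the frozen process has increments $\sqrt t\,z_*$, the peak vector is the central limit, and the weight which it maximizes is an entropy power.

Two problems remain open. The first is \eqref{reality} for $E_6$, $E_7$, $E_8$, $F_4$, $H_3$ and $H_4$. Our proof uses the elementary symmetric polynomials in an essential way, and it does not reach these groups. The proof of Theorem~\ref{thmInfo} uses no information on the type beyond \eqref{reality}, so it would apply to them unchanged. On the other hand, one pair $x,y$ violating \eqref{reality} would disprove R\"osler's conjecture for all large $\beta$. To see this, note that the invariant $f=\sum_j(c_j-c_j(x\boxplus y))^2$ would have a positive lower bound on $\RR^N$, while $\tau_\beta f(x,y)\to0$.

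The second problem is positivity at finite temperature. Theorem~\ref{thmReal} concerns the limit, and it does not imply the existence of the measure in \eqref{product} for any finite $\beta$. A natural next step is to decide whether the covariance of $\tau_\beta$ at order $1/\beta$ is positive semidefinite.

\appendix

\section{Root systems and Dunkl operators}\label{appDunkl}

The facts on Dunkl operators listed here can be found in \cite{D89,D91,R03}, and those on invariants in \cite{Hum}. Let $\sigma_\alpha$ be the reflection along $\alpha\in R$, and let $R_+$ be the set of roots which are positive on $C$. A multiplicity is a $W$-invariant function on $R$.

The operators $T_i=\partial_i+\theta D_i$ commute. For $\theta k\geq0$, the pairing $(f(T)g)(0)$ is a scalar product on real polynomials. The intertwining operator $V$ is the degree-preserving linear map with $V1=1$ and $T_iV=V\partial_i$. The generalized Bessel function is
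\[
J_\beta(x,\lambda)=\frac1{|W|}\sum_{\rho\in W}Ve^{x\cdot\rho\lambda}.
\]
It is entire and $W$-invariant in each variable, and its Taylor terms have equal degrees in $x$ and $\lambda$. It satisfies $J_\beta(0,\lambda)=1$ and $p(T)J_\beta(\cdot,\lambda)=p(\lambda)J_\beta(\cdot,\lambda)$ for $p\in\mathcal I$.

Basic invariants are $N$ algebraically independent homogeneous generators of $\mathcal I$. They identify $\CC^N/W$ with $\CC^N$, and they map $\bar C$ homeomorphically onto a closed subset of $\RR^N$. Their Jacobian is a nonzero multiple of $\delta=\prod_{\alpha\in R_+}\alpha\cdot x$, and $\delta$ divides every antisymmetric polynomial.

\section{Proof of Proposition~\ref{propFormula}}\label{appFormula}

By Lemma~\ref{lemFields}, the operator $S_y:f\mapsto f(\,\cdot\boxplus y)$ equals $\exp(\sum_jc_j(y)X_j)$. Suppose that homogeneous invariants $E_0=1,E_1,\ldots,E_r$ of increasing degrees span an $S_y$-stable space. Suppose also that an operator $Y$ commutes with $S_y$ and satisfies $YE_0=0$ and $YE_n=E_{n-1}$. Then $Y$ is a single Jordan block on this space, so $S_y=\sum_jq_jY^j$ there. Evaluating at $x=0$ gives $q_j=E_j(y)$, and hence
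\begin{equation}\label{chain}
E_n(x\boxplus y)=\sum_{i+j=n}E_i(x)E_j(y).
\end{equation}
To find stable spaces, we note that in types $A$, $B$ and $D$ the Dunkl operators preserve the space of polynomials of degree at most $d$ in each variable, for every $d$.

\emph{Type $B$.} The invariants of degree at most two in each variable are spanned by the $e_n(x^2)$. In the variables $a_i=x_i^2$,
\[
\frac14X_1=\Big(\nu+\frac12\Big)\sum_i\partial_{a_i}+2\sum_{i<j}\frac{a_i\partial_{a_i}-a_j\partial_{a_j}}{a_i-a_j}.
\]
This operator sends $e_n(a)$ to $(N-n+1)(M-n+1)e_{n-1}(a)$. So we may take $Y=X_1/4$ and $E_n=e_n(x^2)/([N]_n[M]_n)$, and \eqref{chain} becomes \eqref{rect}.

\emph{Type $D$.} We may take $k=1$. Choose the basic invariants $e_1(x^2),\ldots,e_{N-1}(x^2)$ and $\pi$. The invariants of degree at most two in each variable are spanned by the $e_n(x^2)$ and $\pi$. The operators $X_j$ with $j<N$ preserve parity under $x_1\mapsto-x_1$, so they preserve the span of the $e_n(x^2)$ with $n<N$.

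The operator $X_N$ reverses parity and lowers the degree by $N$. For $n<N$, the polynomial $X_Ne_n(x^2)$ is therefore a multiple of $\pi$ of degree $2n-N<N$, so it vanishes. The argument for type $B$, with $\nu=-1/2$ and $r=N-1$, now gives \eqref{rect} for $n<N$. In the same way $X_j\pi=0$ for $j<N$, while $X_N\pi$ is constant. Hence $\pi$ is a multiple of $c_N$, and it is additive.

\emph{Type $A$.} We extend the $p_j$ from the hyperplane $\sum_ix_i=0$ to translation-invariant symmetric polynomials on $\RR^N$. The $X_j$ then act on all symmetric polynomials, and they commute with $Y=\sum_i\partial_i$ and with restriction to the hyperplane. We take $d=1$ and $E_n=e_n(x)/[N]_n$. Then \eqref{chain} is the coefficient form of \eqref{walsh}.\qed

\section{Zeroes of polynomials}\label{appZeros}

We use the following published results.

\begin{enumerate}
\item[(Z1)] (Walsh \cite{Walsh}; see also \cite{MSS}.) For $x,y\in\RR^N$, the right side of \eqref{walsh} has only real zeroes.

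\item[(Z2)] (Grace--Walsh--Szeg\H{o}; see \cite{Wagner}.) Let $f(w_1,\ldots,w_n)$ be a symmetric complex polynomial of degree at most one in each variable. For any $w_1,\ldots,w_n\in\HH$ there is $w\in\HH$ with $f(w_1,\ldots,w_n)=f(w,\ldots,w)$.

\item[(Z3)] (See \cite{Sz}.) For $a,a'>-1$, the zeroes of the Jacobi polynomial $P_l^{(a,a')}$ lie in $(-1,1)$. By continuity, they lie in $[-1,1]$ when $a\geq0$ and $a'=-1$.

\item[(Z4)] (See \cite{BoBr,Wagner}.) If a complex polynomial has no zero in $\HH^n$, then its derivative in any direction with nonnegative coordinates either vanishes identically or has no zero in $\HH^n$.

\item[(Z5)] (Helton--Vinnikov \cite{HV}; see also \cite{LPR}.) Let $h$ be a real ternary form of degree $N$ with $h(1,0,0)=1$. If $h(\cdot,s,t)$ has only real zeroes for all real $s,t$, then $h=\det(\zeta I+sA+tB)$ for some real symmetric $N\times N$ matrices $A$ and $B$.

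\item[(Z6)] (G\aa rding \cite{Ga}.) Let $f(\zeta,v)$ be a real homogeneous polynomial with $f(1,0)=1$. If $f(\cdot,v)$ has only real zeroes for every $v\in\RR^n$, then its largest zero is a convex and positively homogeneous function of $v$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AKM} S. Andraus, M. Katori and S. Miyashita, Two limiting regimes of interacting Bessel processes, \emph{J. Phys. A} \textbf{47} (2014) 235201; arXiv:1309.2733.

\bibitem{R03} M. R\"osler, A positive radial product formula for the Dunkl kernel, \emph{Trans. Amer. Math. Soc.} \textbf{355} (2003); arXiv:math/0210137.

\bibitem{BBO} P. Biane, P. Bougerol and N. O'Connell, Continuous crystal and Duistermaat--Heckman measure for Coxeter groups, \emph{Adv. Math.} \textbf{221} (2009); arXiv:0804.2356.

\bibitem{R07} M. R\"osler, Bessel convolutions on matrix cones, \emph{Compos. Math.} \textbf{143} (2007); arXiv:math/0512474.

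\bibitem{GoM} V. Gorin and A. W. Marcus, Crystallization of random matrix orbits, \emph{Int. Math. Res. Not.} (2020).

\bibitem{Walsh} J. L. Walsh, On the location of the roots of certain types of polynomials, \emph{Trans. Amer. Math. Soc.} \textbf{24} (1922).

\bibitem{Xu} J. Xu, Rectangular matrix additions in low and high temperatures, arXiv:2303.13812.

\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Finite free convolutions of polynomials, \emph{Probab. Theory Related Fields} \textbf{182} (2022).

\bibitem{GrM} A. Gribinski and A. W. Marcus, A rectangular additive convolution for polynomials, \emph{Comb. Theory} \textbf{2} (2022).

\bibitem{CMP} J. Campbell, R. Morales and D. Perales, Even hypergeometric polynomials and finite free commutators (2025).

\bibitem{AP} O. Arizmendi and D. Perales, Cumulants for finite free convolution, \emph{J. Combin. Theory Ser. A} \textbf{155} (2018).

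\bibitem{Cu} C. Cuenca, Cumulants in rectangular finite free probability and beta-deformed singular values, preprint (2024).

\bibitem{BeBu} A. Berenstein and Yu. Burman, Dunkl operators and canonical invariants of reflection groups, \emph{SIGMA} \textbf{5} (2009).

\bibitem{Yao} A. Yao, Approximating the coefficients of the Bessel functions, arXiv:2510.10370.

\bibitem{GSS} J. Garza-Vargas, N. Srivastava and Z. Stier, Finite free information inequalities, preprint (2026).

\bibitem{BoBr} J. Borcea and P. Br\"and\'en, The Lee--Yang and P\'olya--Schur programs. I. Linear operators preserving stability, \emph{Invent. Math.} \textbf{177} (2009).

\bibitem{AV} S. Andraus and M. Voit, Limit theorems for multivariate Bessel processes in the freezing regime, \emph{Stochastic Process. Appl.} \textbf{129} (2019).

\bibitem{BGLS} H. H. Bauschke, O. G\"uler, A. S. Lewis and H. S. Sendov, Hyperbolic polynomials and convex analysis, \emph{Canad. J. Math.} \textbf{53} (2001).

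\bibitem{D89} C. F. Dunkl, Differential-difference operators associated to reflection groups, \emph{Trans. Amer. Math. Soc.} \textbf{311} (1989) 167--183.

\bibitem{D91} C. F. Dunkl, Integral kernels with reflection group invariance, \emph{Canad. J. Math.} \textbf{43} (1991) 1213--1227.

\bibitem{Hum} J. E. Humphreys, \emph{Reflection Groups and Coxeter Groups}, Cambridge University Press, 1990.

\bibitem{Wagner} D. G. Wagner, Multivariate stable polynomials: theory and applications, \emph{Bull. Amer. Math. Soc.} \textbf{48} (2011).

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{HV} J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, \emph{Comm. Pure Appl. Math.} \textbf{60} (2007).

\bibitem{LPR} A. S. Lewis, P. A. Parrilo and M. V. Ramana, The Lax conjecture is true, \emph{Proc. Amer. Math. Soc.} \textbf{133} (2005).

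\bibitem{Ga} L. G\aa rding, An inequality for hyperbolic polynomials, \emph{J. Math. Mech.} \textbf{8} (1959).

\end{thebibliography}

\end{document}
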